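# Spurious Reversals between the Cure Rate and the Susceptible Tau Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial with long-term survivors can be summarized by two estimands: the difference in cure rates, and the susceptible tau process of Tai, Wang and Wells, which compares the patients who are not cured. Estimates of opposite sign suggest a treatment that cures more patients but shortens survival for the rest. We ask whether censoring alone can produce such a reversal, and show that it systematically does. At every sample size, the covariance of the two estimators is nonpositive, up to a remainder proportional to the Kaplan–Meier bias. Under standard nonparametric priors, the two estimands are negatively dependent a posteriori for every data set. For identical arms, we find the limiting probability of a reversal for every continuous survival distribution with a cure fraction and every censoring distribution. It is at least one half, and it equals one exactly when Gill's integrability condition fails. In that case the whole estimated tau process is asymptotically a fixed negative curve times the estimated cure-rate difference. This persists under local proportional hazards alternatives for which both true effects are beneficial.

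**Keywords:** Association, Cure mixture model, Insufficient follow-up, Kaplan–Meier estimator, Kendall's tau, Two-sample comparison

## 1 Introduction

Immunotherapy can produce durable survival in some patients while doing little for others. To separate these effects, Tai, Wang and Wells [1] supplement the cure-rate difference $\Delta$ with the susceptible tau process $\tau_a(t)$. In the CheckMate 067 trial they find a large cure benefit together with an indication of slightly shorter survival among the uncured. A later version of the method, based on a milestone time, shows a similar pattern in CheckMate 227 [2].

Interpreting such a pattern requires the joint behavior of $\hat\Delta$ and $\hat\tau_a(t)$. Existing theory treats one estimand at a time. It gives normal limits for the cure rate [3], the mean survival of the uncured [4] and the tau process [1], under integrability conditions of the kind introduced by Gill [5]. Without such conditions, rates for the Kaplan–Meier (KM) estimator were studied by Chen and Lo [6], and the dominance of extreme inverse weights is familiar in other settings [7]. The idea closest to ours is Farewell's warning that a fitted mixture model can trade cure against long survival of the uncured [8]. To our knowledge, neither a distribution-free sign for the resulting dependence nor the probability of a reversal has been established.

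Section 2 proves finite-sample inequalities for one arm. Section 3 transfers them to two arms, gives a Bayesian counterpart, and states the main result, Theorem 3. Section 4 evaluates that result in the simulation designs of [1]. All proofs are in the Supplementary Material.

## 2 Joint Estimation of the Cure Rate and Susceptible Survival

### 2.1 Notation and Known Results

Let $T\in(0,\infty]$ be a lifetime, with $T=\infty$ representing cure. Assume that $F(u)=\Pr(T\le u)$ is continuous and that the cure rate $\eta=\Pr(T=\infty)$ lies in $(0,1)$. Write
$$S=1-F,\qquad p=1-\eta,\qquad F_a=F/p,\qquad S_a=1-F_a,$$
and let $\zeta\le\infty$ be the right endpoint of $F_a$. Integrals run over finite times, and values at $\infty$ are limits.

We observe $n$ independent copies of $X=T\wedge C$ and $\delta=I(T\le C,\,T<\infty)$. The censoring time $C$ is independent of $T$, and $G(u)=\Pr(C\ge u)$. With $\hat S=1-\hat F$ the KM estimator, the estimators of [1] are
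$$\hat\eta=\hat S(\infty),\qquad \hat p=1-\hat\eta,\qquad \hat S_a=1-\hat F_a=(\hat S-\hat\eta)/\hat p .$$
The last is defined on the event $\mathcal E$ that some failure is observed.

We assume that $G(u)>0$ for $u<\zeta$. This does not exclude insufficient follow-up, since replacing lifetimes beyond the end of follow-up by $\infty$ changes the estimands but not the data. Making the same replacement at a milestone time gives the estimators of [2].

Define
$$V(u)=\int_0^u\frac{dF}{G},\qquad A(u)=\int_0^u\frac{dF}{S^2G}.$$
Gill's condition is $V(\zeta)<\infty$. Under it,
$$\sqrt n(\hat F-F)\Rightarrow S\,W\quad\text{in the supremum norm on }[0,\infty],\tag{1}$$
where $W$ is a continuous centered Gaussian process with independent increments and variance function $A$ [5, 9]; see also [3].

### 2.2 Finite-Sample Bias and Covariance

In this subsection, $(C_1,\dots,C_n)$ may be any random vector in $[0,\infty]^n$ that is independent of the lifetimes and gives $\Pr(\mathcal E)>0$. We also allow the *protected* version of such a design, in which a withdrawal is cancelled if the patient is the only one still at risk. Let $b=E\hat\eta-\eta$ be the bias of the KM plateau.

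**Theorem 1.** *For every $n$ and $u$,*
$$E\{\hat S_a(u)\mid\mathcal E\}\le S_a(u),\tag{2}$$
$$\operatorname{Cov}\{\hat\eta,\hat S_a(u)\mid\mathcal E\}\le \frac{F_a(u)\,b}{\Pr(\mathcal E)}.\tag{3}$$

*(a) In a protected design, $b=0$. Both inequalities are then strict if $n\ge2$, $0<F_a(u)<1$ and $\Pr\{0<F_a(\min_i C_i)<1\}>0$.*

*(b) For independent and identically distributed censoring times, $0\le b\le\eta^{-1}\int(1-\eta G)^n\,dF$.*

*(c) Over all the designs allowed here, the right side of (3) cannot be multiplied by a constant smaller than one.*

Part (b) is a form of the classical KM bias bound [10]. It makes the remainder in (3) exponentially small if $G(\zeta)>0$, and $o(1/n)$ under Gill's condition, where variances have order $1/n$. Note that $\hat S$ is biased upward, whereas (2) shows that $\hat S_a$ is biased downward.

## 3 Two-Sample Comparison

Index two independent arms by $\ell=0,1$, and let $n=n_0+n_1$. For $0\le t\le\infty$, the estimands are
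$$\Delta=\eta_1-\eta_0,\qquad \tau_a(t)=\iint k_t(x,y)\,dF_{a,0}(x)\,dF_{a,1}(y),$$
where $k_t(x,y)=\operatorname{sign}(y-x)I(x\wedge y\le t)$. Positive values favor arm 1. The kernel is antisymmetric and nondecreasing in $y$.

Let $\hat\Delta$ and $\hat\tau_a$ be the plug-in estimators, with $\hat\tau_a=0$ if an arm has no failure. Section S2 shows that $\hat\tau_a$ coincides with the weighted pairwise estimator of [1]. We say that there is a *reversal at $t$* if $\hat\Delta\,\hat\tau_a(t)<0$.

### 3.1 Dependence in Finite Samples

The results of this subsection allow the arms to differ in size, survival and censoring.

**Corollary 1.** *For every $t$,*
$$\operatorname{Cov}\{\hat\Delta,\hat\tau_a(t)\mid\mathcal E_0\cap\mathcal E_1\}\le\frac{2b_0}{\Pr(\mathcal E_0)}+\frac{2b_1}{\Pr(\mathcal E_1)}.$$
*In protected designs the covariance is therefore nonpositive.*

The dependence is already present in the likelihood, as the next result shows. A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. A prior on $F_a$ is *neutral to the right* if, on every grid $u_1<\dots<u_k$, we can write $S_a(u_j)=U_1\cdots U_j$ with independent $U_i\in[0,1]$. Dirichlet process priors are an example.

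**Theorem 2.** *Give $\eta_0,\eta_1,F_{a,0},F_{a,1}$ independent priors, arbitrary on $(0,1)$ for the cure rates and neutral to the right for the susceptible distributions. For any right-censored data and any $t_1,\dots,t_r$, the vector $(-\Delta,\tau_a(t_1),\dots,\tau_a(t_r))$ is associated under the posterior. In particular,*
$$\Pr\{\Delta>0,\ \tau_a(t)<0\mid\text{data}\}\ge\Pr(\Delta>0\mid\text{data})\,\Pr\{\tau_a(t)<0\mid\text{data}\}.$$

### 3.2 The Probability of a Reversal

We return to independent and identically distributed censoring times. Define
$$h_t(x)=\begin{cases}\eta-S(x)^2,&x\le t,\\ \eta F(t),&x>t.\end{cases}$$

**Theorem 3.** *Suppose that the arms have the same $F$ and the same $G$, and that $n_1/n$ tends to a limit in $(0,1)$. For every $t\in(0,\infty]$ with $F(t)>0$,*
$$\Pr\{\hat\Delta\,\hat\tau_a(t)<0\}\longrightarrow\frac12+\frac1\pi\arcsin\rho(t),\tag{4}$$
*where $\rho(t)$ is as follows.*

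*(a) If $V(\zeta)<\infty$, then*
$$\rho(t)=\frac{\int h_t\,dA}{\{A(\infty)\int h_t^2\,dA\}^{1/2}}\in[0,1),\qquad \rho(t)\le\frac{1-G(\zeta)}{1+G(\zeta)}.\tag{5}$$
*Moreover, $\rho(t)=0$ if and only if $\Pr\{0<F_a(C)<1\}=0$.*

*(b) If $V(\zeta)=\infty$, then $\rho(t)=1$. In fact, $\Pr(\hat\Delta=0)\to0$ and*
$$\sup_{0\le t\le\infty}\left|\frac{\hat\tau_a(t)}{\hat\Delta}+\frac{F_a(t)}{1-\eta}\right|\longrightarrow0\quad\text{in probability.}\tag{6}$$

Thus any censoring during the period in which failures occur makes a reversal more likely than not. When Gill's condition fails, the plot of $\hat\tau_a$ reproduces the error in $\hat\Delta$ with the sign changed. An apparent cure benefit is then accompanied by apparent harm that starts with the first failures and accumulates steadily, although it is generated at the end of follow-up.

Part (b) assumes nothing about the shape of the tails, and $\hat\Delta$ is not required to have a limit law. It also extends to trials with a real benefit.

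**Corollary 2.** *Let $S_0=S$ and $S_1=S^{1-\kappa/\sqrt n}$ with $\kappa>0$. Suppose that the arms share $G$, that $V(\zeta)=\infty$, and that $n_1/n$ tends to a limit in $(0,1)$. For $n>\kappa^2$ and $F(t)>0$, both $\Delta$ and $\tau_a(t)$ are positive. Nevertheless, (6) holds, and the probability of a reversal at $t$ tends to one.*

These are the alternatives used in log-rank sample size calculations. The corollary applies however close to one the limiting log-rank power is chosen to be.

## 4 Numerical Illustration

Consider two identical arms drawn from designs in the supplement of [1].

In its Case 3, $F_a$ is Beta$(1,3)$ and $C$ is uniform on $[0,1]$. Numerical integration of (5) gives $\rho(\infty)\approx0.37$ for $\eta=0.2$ and $\rho(\infty)\approx0.36$ for $\eta=0.4$. The limiting reversal probability is about $0.62$ in both.

In its Case 2, $F_a$ is a Weibull distribution truncated at 4 and $C$ is uniform on $[0,4]$. Here $V$ diverges logarithmically, so the limit is one. The same divergence occurs whenever entry is uniform and the failure density stays bounded away from zero near the end of follow-up. Case 2 therefore represents the usual form of insufficient follow-up.

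By contrast, consider a milestone that 90% of potential follow-up times reach. The bound in (5) then keeps the limiting reversal probability below $0.52$, whatever the survival distribution.

## 5 Concluding Remarks

Opposite signs of $\hat\Delta$ and $\hat\tau_a$ should not be counted as two independent findings. Their joint distribution should be reported, or the analysis should use a milestone with nearly complete follow-up. The bound in (5) quantifies the protection that such a milestone gives.

Our results do not show that the patterns reported in [1, 2] are artifacts. Theorem 3 and Corollary 2 concern equal or nearby arms, and the cure benefit in CheckMate 067 is large. We give no rate in Theorem 3(b), and convergence may be slow when $V$ diverges logarithmically. We also leave open whether the remainder in (3) can be dropped for independent and identically distributed censoring times.

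# Supplementary Material

## S1 Proof of Theorem 1

Put $\theta=S_a(u)$ and $g=\{\hat S_a(u)-\theta\}I(\mathcal E)$. Condition on the censoring times and arrange them in increasing order, breaking ties by index. Let experiment $j$ apply only the first $j$ scheduled withdrawals and follow everyone else indefinitely. Experiment $n$ is the actual one. Experiment 0 is uncensored, and conditioning on its number of failures gives $Eg=0$. We show that $Eg$ cannot increase from experiment $j-1$ to experiment $j$.

Let $c$ be the $j$th scheduled time, and condition on the history up to $c$. The two experiments give the same estimators unless the withdrawal takes place and $c<\zeta$. In that case, let $y\ge1$ be the number at risk just before the withdrawal, and put $s=\hat S(c)$ and $q=\Pr(T<\infty\mid T>c)\in(0,1)$.

After $c$, we follow $r=y$ patients in the first experiment and $r=y-1$ in the second, with no further censoring. Hence
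$$\hat p=1-s+s\beta_r,$$
where $r\beta_r\sim\mathrm{Bin}(r,q)$ and $\beta_0=0$. The conditional mean of $g$ given $\beta_r$ is $\chi(\beta_r)$, for a function $\chi$ that does not depend on $r$:

| | $s<1$ | $s=1$ |
|---|---|---|
| $c\ge u$ | $1-\theta-\hat F(u)/(1-s+s\beta)$ | $(1-\theta)I(\beta>0)$ |
| $c<u$ | $\theta's\beta/(1-s+s\beta)-\theta$ | $(\theta'-\theta)I(\beta>0)$ |

Here $\theta'=\theta/S_a(c)\ge\theta$ is the probability that a failure after $c$ falls after $u$.

In all four cases, $\chi$ is concave and nondecreasing on $[0,1]$. If $y\ge2$, exchangeability gives $E(\beta_{y-1}\mid\beta_y)=\beta_y$, so $E\chi(\beta_{y-1})\le E\chi(\beta_y)$ by Jensen's inequality. This is the classical argument for the monotonicity of Bernstein polynomials. If $y=1$, the same inequality follows from $\beta_0\le\beta_1$. This proves (2).

Now apply the same comparison to $\hat F(x)$, for $x\le\infty$. A withdrawal with $y\ge2$ leaves its conditional mean unchanged. One with $y=1$ lowers it by $s\{F(x)-F(c)\}^+/S(c)$. Thus $E\hat F(u)\le F(u)$ and $b\ge0$, with equalities in a protected design. Since $\hat p\hat S_a(u)=\hat p-\hat F(u)$ and $E\hat p=p-b$,
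$$\begin{aligned}\Pr(\mathcal E)\operatorname{Cov}\{\hat\eta,\hat S_a(u)\mid\mathcal E\}&=(p-b)\,E\{\hat S_a(u)\mid\mathcal E\}-(p-b)+E\hat F(u)\\&\le-(p-b)(1-\theta)+p(1-\theta)=b(1-\theta).\end{aligned}$$
This is (3).

For the strictness in (a), consider the first withdrawal, on the event that no failure precedes it and $0<F_a(c)<1$. Then $\chi$ is a positive multiple of $I(\beta>0)$, and $\Pr(\beta_n>0)>\Pr(\beta_{n-1}>0)$. So (2) is strict, and the last display makes (3) strict.

For (b), a withdrawal with $y=1$ can occur only once, at $c=\max_iX_i$. Therefore
$$b\le\eta^{-1}E\{p-F(\max_iX_i)\}\le\eta^{-1}\int(1-\eta G)^n\,dF.$$

For (c), take $0<\theta<1$. With probability $1-\epsilon$, censor nobody. With probability $\epsilon$, censor one patient at $u$ and all the others at 0. Given $\mathcal E$, the second scenario has probability $\omega=\epsilon F(u)/\Pr(\mathcal E)$ and gives $\hat\eta=\hat S_a(u)=0$. In the first scenario the two estimators are uncorrelated, with means $\bar\eta_n\to\eta$ and $\theta$.

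The covariance is thus $\omega(1-\omega)\bar\eta_n\theta$. Since $b=\epsilon p\theta$, the right side of (3) is $\omega\theta$. The ratio tends to one on letting $\epsilon\to0$, then $n\to\infty$, then $\eta\to1$. ∎

## S2 Identities for $\hat\tau_a$ and Proof of Corollary 1

**Agreement with the estimator of [1].** That estimator sums $k_t$ over pairs whose earlier time $x$ is a failure, and divides each term by $n_0n_1\hat p_0\hat p_1\hat G_0(x)\hat G_1(x)$. Here $\hat G_\ell$ is the KM estimator for censoring. The later observation receives weight $v_j=1$ if it is a failure, and $v_j=1-\hat\eta/\hat S(X_j)$, computed in its own arm, if it is censored.

Consider an arm of size $m$, and let $Y(x)=\#\{j:X_j\ge x\}$. We use the standard identities that $Y(x+)=m\hat S(x)\hat G(x)$ and that $\hat F$ jumps by $1/\{m\hat G(x)\}$ at a failure. They give
$$\sum_{j:X_j>x}v_j=Y(x+)-m\hat\eta\,\hat G(x)=m\hat G(x)\,\hat p\,\hat S_a(x).$$
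Indeed, $m\hat G$ drops by $1/\hat S(X_j)$ at each censored observation, so the first two expressions have the same jumps. Both vanish after the last observation. Summing over the earlier failure now yields
$$\int_0^t\hat S_{a,1}\,d\hat F_{a,0}-\int_0^t\hat S_{a,0}\,d\hat F_{a,1},$$
which is the plug-in estimator.

**A decomposition.** Let $D=\hat F_0-\hat F_1$, so that $D(\infty)=\hat\Delta$. By antisymmetry,
$$\hat p_0\hat p_1\hat\tau_a(t)=\iint k_t(x,y)\,dD(x)\,d\hat F_1(y).$$
The inner integral is $D(y-)+D(y)-\hat\Delta$ for $y\le t$, and $D(t)$ for $y>t$. Hence
$$\hat p_0\hat p_1\hat\tau_a(t)+\hat\Delta\hat F_1(t)=\{\hat p_1-\hat F_1(t)\}D(t)+\int_0^t\{D(y-)+D(y)\}\,d\hat F_1(y).\tag{7}$$

**Proof of Corollary 1.** Work conditionally on $\mathcal E_0\cap\mathcal E_1$, which preserves the independence of the arms. The function $\bar k(y)=E\int k_t(x,y)\,d\hat F_{a,0}(x)$ is nondecreasing with values in $[-1,1]$, and failure times almost surely avoid its discontinuities. By independence, Fubini's theorem and (3),
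$$\operatorname{Cov}\{\hat\eta_1,\hat\tau_a(t)\}=\int\operatorname{Cov}\{\hat\eta_1,\hat S_{a,1}(u)\}\,d\bar k(u)\le\frac{2b_1}{\Pr(\mathcal E_1)}.$$
Exchanging the arms gives the corresponding bound for $-\operatorname{Cov}\{\hat\eta_0,\hat\tau_a(t)\}$. ∎

## S3 Proof of Theorem 2

We use three published facts.

1. A neutral-to-the-right prior remains so after conditioning on exact observations [11].
2. A random vector is associated if it has a log-supermodular density with respect to a product measure on a product of intervals. This is the FKG inequality [12].
3. Association is preserved by nondecreasing maps, by changing all signs, by joining independent associated vectors, and by weak limits [13].

Consider one arm with $d$ failures. Let $\Pi$ be the prior of $p$, and let $Q$ be the law of $F_a$ given the failure times alone. The full posterior is proportional to
$$\prod_{i:\delta_i=0}\{1-p+pS_a(X_i)\}\;p^d\,\Pi(dp)\,Q(dF_a).$$
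Choose a grid containing the censored times and the finite $t_i$. By fact 1, the law of $(p,U_1,\dots,U_k)$ under $p^d\Pi\otimes Q$ is a product measure.

Each remaining factor has the form $f=1-p+pP>0$, with $P=U_1\cdots U_r$ for some $r$. For $i\ne j$,
$$\frac{\partial^2\log f}{\partial p\,\partial U_i}=\frac{1}{f^2}\frac{\partial P}{\partial U_i}\ge0,\qquad \frac{\partial^2\log f}{\partial U_i\,\partial U_j}=\frac{p(1-p)}{f^2}\frac{\partial^2P}{\partial U_i\,\partial U_j}\ge0.$$
By fact 2, $(p,U_1,\dots,U_k)$ is associated under the posterior. Join this vector for arm 1 with the negative of the vector for arm 0. The result is associated.

Round susceptible lifetimes up to the grid, sending those beyond it to one further point. The rounded distribution is stochastically nondecreasing in each $U_i$. Hence $-\Delta=p_1-p_0$ and the rounded versions of $\tau_a(t_i)$ are nondecreasing functions of the joined vector.

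As the grids increase to a dense set, the rounded kernel converges pointwise to $k_{t_i}$. Dominated convergence and fact 3 complete the proof. ∎

## S4 Proof of Theorem 3(a)

By (1), $(n_0n_1/n)^{1/2}D\Rightarrow SW$, and $\hat F_1\to F$ uniformly in probability. Since the limit process is continuous, (7) shows that $(n_0n_1/n)^{1/2}(\hat\Delta,\,p^2\hat\tau_a(t))$ converges in law to
$$\Big(\eta W(\infty),\ -\eta F(t)W(\infty)+\{S(t)-\eta\}S(t)W(t)+2\int_0^tSW\,dF\Big).$$
Because $2\int_x^tS\,dF=S(x)^2-S(t)^2$, the second coordinate equals $-\int h_t\,dW$. The pair is centered Gaussian with correlation $-\rho(t)$, and Sheppard's orthant formula gives (4).

The function $h_t$ is nondecreasing, because $S(t)\ge\eta$. It is not $F$-almost everywhere constant, so $\rho(t)<1$. For the finite measure $d\mu=dF/S^2$,
$$\int h_t\,d\mu=\frac{\eta F(t)}{S(t)}-F(t)+\eta F(t)\Big\{\frac1\eta-\frac1{S(t)}\Big\}=0.$$
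Since $dA=d\mu/G$, it follows that
$$\mu[0,\infty)\int h_t\,dA=\iint_{x<y}\{h_t(y)-h_t(x)\}\Big\{\frac1{G(y)}-\frac1{G(x)}\Big\}\,d\mu(x)\,d\mu(y)\ge0.$$

If $G$ is $F$-almost everywhere constant, the integral vanishes. Otherwise both differences are positive when $F_a(x)$ is near 0 and $F_a(y)$ is near 1, so the integral is positive. Such constancy of $G$ is equivalent to $\Pr\{0<F_a(C)<1\}=0$.

Finally, Wielandt's inequality [14, Section 7.4] states that reweighting an inner product by a function with values in $[\alpha,\beta]$, $\alpha>0$, leaves orthogonal vectors with cosine at most $(\beta-\alpha)/(\beta+\alpha)$. Apply it to $1$ and $h_t$ in $L^2(\mu)$, with weight $1/G$. This gives the bound in (5), which is trivial if $G(\zeta)=0$. ∎

## S5 Proof of Theorem 3(b)

We show that the right side of (7) is $o_P(|\hat\Delta|)$ uniformly in $t$. The difficulty is that the last few KM jumps may dominate all other fluctuations and yet nearly cancel between the arms. We therefore bound $|\hat\Delta|$ from below on two scales, one deterministic and one random. Events whose probability tends to zero, such as an arm having no failure, are discarded.

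**Step 1: A cutoff.** Since $V(\zeta)=\infty$, we have $G(u)\to0$ as $u\uparrow\zeta$. Dominated convergence then gives $G(u)V(u)\to0$. Fix $K>1$ and put
$$s_n=\sup\{u<\zeta:\ nG(u)^2V(u)\ge K\},\qquad \sigma_n^2=V(s_n)/n.$$
Then $s_n<\zeta$ and $s_n\to\zeta$, and the supremum is attained by left continuity. Consequently,
$$\sqrt n\,\sigma_n\to\infty,\qquad \sigma_n\le G(s_n)V(s_n)\to0,\qquad \frac1{nG(s_n)}\le\frac{\sigma_n}{\sqrt K}.\tag{8}$$
On $(s_n,\zeta)$ we have $nG^2V<K$. For $x$ in this interval,
$$F(x)-F(s_n)=\int_{s_n}^xG\,dV\le2\sqrt{KV(x)/n}\le\frac{2K}{nG(x)}.\tag{9}$$

**Step 2: Before the cutoff.** Consider one arm, of size $m\asymp n$. Put $H=SG\ge\eta G$ and
$$Z(u)=\sum_i\frac{\delta_iI(X_i\le u)}{mH(X_i)},\qquad\text{so that}\qquad EZ(u)=-\log S(u).$$
Given that patient $i$ fails at $x\le s_n$, the number at risk is $Y=1+\mathrm{Bin}(m-1,H(x))$. By (8), $mH(x)\ge1$ for large $n$. Then $EY^{-2}\le2(mH)^{-2}$ and $E(Y-mH)^2\le2mH$, so the Cauchy–Schwarz inequality gives
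$$E\{|Y^{-1}-(mH)^{-1}|+Y^{-2}\}\le4(mH)^{-3/2}.$$

With probability tending to one, $Y\ge2$ throughout $[0,s_n]$, and then $|\log(1-1/Y)+1/Y|\le Y^{-2}$. Summing over failures, which have intensity $mG\,dF$, we obtain
$$\sup_{u\le s_n}|\log\hat S(u)+Z(u)|=O_P\Big(n^{-1/2}\int_0^{s_n}G^{-1/2}\,dF\Big)=o_P(\sigma_n).\tag{10}$$
For the last equality, fix $s<\zeta$. The integral over $[0,s]$ is finite, and the rest is at most $[\{p-F(s)\}V(s_n)]^{1/2}$. Now let $n\to\infty$ and then $s\uparrow\zeta$.

Symmetrization and Doob's inequality give
$$E\sup_{u\le s_n}|Z(u)-EZ(u)|^2\le16A(s_n)/m=O(\sigma_n^2).$$
Together with (10), this yields
$$\sup_{u\le s_n}|\hat S(u)-S(u)|=O_P(\sigma_n).\tag{11}$$
On a fixed interval $[0,s]$ with $s<\zeta$, the same argument gives $O_P(n^{-1/2})$.

**Step 3: After the cutoff.** Let $L$ be the last failure time in the arm, and let $N$ be the number of observations beyond $L$. Put
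$$w=\frac1{nG(L)},\qquad R=\hat S(s_n)-\hat\eta.$$
Clearly $L\to\zeta$ in probability. For fixed $M$, the expected number of failures with $nG(X_i)\le M$ is at most $M\int I(G\le M/n)\,dF\to0$. Hence $w\to0$ in probability.

We now split the sample at $L$, a device studied in [15]. Given $L=x$ and the patient attaining it, the other observations are independent, each conditioned not to be a failure after $x$. Almost surely $x$ is not an atom of $C$. Under this conditional law:

- $\Pr(X\ge u)\ge\eta G(u)$ for $u\le x$;
- $\eta G(x)\le\Pr(X>x)\le G(x)$;
- failures have subdistribution at most $G\,dF/\eta$.

The second property and Chebyshev's inequality give
$$\Pr(N+1\le2/w)\to1.\tag{12}$$

Each KM jump is at most $1/Y$, and $E\{1+\mathrm{Bin}(k,r)\}^{-1}\le1/\{(k+1)r\}$. So for $x>s_n$,
$$E(R\mid L=x)\le\frac1{m\eta G(x)}+\frac{F(x)-F(s_n)}{\eta^2}.$$
Also $R=0$ if $L\le s_n$. By (9),
$$R/w=O_P(1).\tag{13}$$
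With (11), this shows that $\hat S\to S$ uniformly on $[0,\infty]$ in probability.

**Step 4: The deterministic scale.** We claim that, for a constant $c$ independent of $K$ and $\epsilon>0$,
$$\limsup_n\Pr(|\hat\Delta|\le\epsilon\sigma_n)\le c(\epsilon+K^{-1/2}).\tag{14}$$
Let $\mathcal G$ be generated by arm 0 and by the indices and values of the arm 1 observations beyond $s_n$. By (10),
$$\log\hat\eta_1-\log\hat\eta_0=\Gamma-Z_1(s_n)+o_P(\sigma_n),$$
where $\Gamma=\log\{\hat\eta_1/\hat S_1(s_n)\}-\log\hat\eta_0$ is $\mathcal G$-measurable.

Given $\mathcal G$, the variable $Z_1(s_n)$ is a sum of $n_1\{1-o_P(1)\}$ independent and identically distributed terms. Each has mean $O(1/n)$ and second moment at least $V(s_n)/n_1^2$. The conditional variance of the sum is therefore at least $\{1-o_P(1)\}\sigma_n^2$. By (8), each term is bounded by a constant times $\sigma_n/\sqrt K$.

Outside a negligible event, $|\hat\Delta|\le\epsilon\sigma_n$ implies $|Z_1(s_n)-\Gamma|\le3\epsilon\sigma_n/\eta$. The Berry–Esseen theorem, applied conditionally on $\mathcal G$, gives (14).

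**Step 5: The random scale.** We claim that, for each arm $\ell$ and each fixed $M$,
$$\Pr(|\hat\Delta|\le Mw_\ell^2)\to0.\tag{15}$$
Drop the subscript $\ell$, and fix $s<\zeta$ with $\alpha=\int_0^sG\,dF>0$. Call an observation *early* if it is a failure in $[0,s]$, and *late* if it exceeds $L$. Condition on the other arm, on $L>s$ and its value, and on all observations that are neither early nor late.

Each of the remaining $k$ observations is independently late with some probability $r$, where $r\ge\eta G(L)$ and $1-r\ge\alpha$. Thus $N\sim\mathrm{Bin}(k,r)$. With probability tending to one, $k\ge\alpha m/2$. Since $w\to0$, it follows that $kr(1-r)\to\infty$ in probability. The largest conditional atom of $N$ therefore tends to zero in probability.

Represent the early failures as the first $k-N$ terms of an independent and identically distributed sequence that is independent of $N$, and condition on that sequence too. The late observations are all censored, so their positions do not matter, and $\hat\eta=e(N)$ for a fixed function $e$.

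Increasing $N$ from $j$ to $j+1$ deletes one factor from the KM product and decreases no risk set. It changes the factor at $L$ from $j/(j+1)$ to $(j+1)/(j+2)$. Hence
$$e(j+1)\ge e(j)\{1+(j+1)^{-2}\}.$$
Among the indices with $e(j)\ge\eta/2$ and $j+1\le2/w$, the values $e(j)$ are therefore at least $\eta w^2/8$ apart. At most $1+16M/\eta$ of them lie within $Mw^2$ of the other arm's cure estimate. By consistency and (12), $N$ is such an index with probability tending to one. The bound on its atoms now proves (15).

**Step 6: Conclusion.** Put $D^*(y)=\sup_{u\le y}|D(u)|$ and $\Omega_n=\int D^*\,d\hat F_1$. For every $t$, the right side of (7) is at most $2\Omega_n$ in absolute value. For fixed $s<\zeta$ and large $n$,
$$\Omega_n\le D^*(s)+D^*(s_n)\{\hat p_1-\hat F_1(s)\}+(R_0+R_1)R_1.$$
The first term is $O_P(n^{-1/2})=o_P(\sigma_n)$. In the second, $D^*(s_n)=O_P(\sigma_n)$, and the other factor converges to $p-F(s)$, which can be made arbitrarily small. With (13), this gives
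$$\Omega_n\le o_P(\sigma_n)+O_P(1)\,(w_0^2+w_1^2).$$

By (14) and (15), for every $\epsilon'>0$,
$$\limsup_n\Pr(\Omega_n\ge\epsilon'|\hat\Delta|)\le cK^{-1/2}.$$
The left side does not involve $K$, so it is zero. In particular, $\Pr(\hat\Delta=0)\to0$. Dividing (7) by $\hat p_0\hat p_1\hat\Delta$ and using uniform consistency gives (6). When $F(t)>0$, (6) implies (4) with $\rho(t)=1$. ∎

## S6 Proof of Corollary 2

Put $\gamma=1-\kappa/\sqrt n\in(0,1)$. Then $\Delta=\eta^\gamma-\eta>0$. The density $r=dF_{a,1}/dF_{a,0}$ is proportional to $S^{\gamma-1}$, which is strictly increasing in $F$. So for $F(t)>0$,
$$\tau_a(t)=\iint_{x<y,\ x\le t}\{r(y)-r(x)\}\,dF_{a,0}(x)\,dF_{a,0}(y)>0.$$

The log-likelihood ratio against identical arms is
$$\sum_i\{\delta_{1i}\log\gamma-(1-\gamma)\log S(X_{1i})\}.$$
Under identical arms, $\delta+\log S(X)$ is bounded, with mean zero and variance $E\delta$. The log-likelihood ratio therefore converges in law to $N(-v/2,v)$, where $v=\kappa^2E\delta\,\lim n_1/n$. By Le Cam's first lemma the alternatives are contiguous, so (6) carries over to them. ∎
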